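# The cost of Tchakaloff compression for polynomial meshes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tchakaloff's theorem reduces a mesh of $M$ points to $N=\dim(\mathbb{P}^d_{2n})$ weighted points with the same moments, and the norming constant in degree $n$ grows by at most $\sqrt M$. We study the worst-case growth when the points are chosen as well as possible and $s$ more are allowed. For $M\ge 2N$ and $s+1\le c_dn^d$ it is at least of order $\sqrt{M/(s+1)}$. This order is exact if $d=1$, and in every dimension if $s$ is bounded or proportional to $N$. Every optimal admissible mesh has an admissible compression with $(1+\varepsilon)N$ points, whereas $(1+o(1))N$ points allow no bound that is uniform in the degree and the compact set. A bound independent of $M$ holds if and only if $s\ge\dim(\mathbb{P}^d_n)-2$.

*2020 AMS subject classification:* 41A10, 41A17, 65D32.

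*Keywords:* Tchakaloff's theorem, admissible meshes, norming constants, compressed sampling.

## 1 Introduction

This note asks whether a polynomial mesh can be compressed by Tchakaloff's theorem without losing control of the uniform norm.

Let $n\ge1$, $N_j=\dim(\mathbb{P}^d_j)$ and $N=N_{2n}$. Let $X\subset\mathbb{R}^d$ be a $\mathbb{P}^d_n$-determining set of $M$ points. By a *rule* on $X$ we mean weights $w_x\ge0$ such that

$$\sum_{x\in X}w_x\,q(x)=\sum_{x\in X}q(x),\qquad q\in\mathbb{P}^d_{2n}. \tag{1}$$

A *compression with $s$ spare points* is a set $\mathcal A\subset X$ with $\mathrm{card}(\mathcal A)\le N+s$ that contains the support of a rule. Its *loss* $\lambda(\mathcal A)$ is the least constant such that

$$\|p\|_{\ell^\infty(X)}\le\lambda(\mathcal A)\,\|p\|_{\ell^\infty(\mathcal A)},\qquad p\in\mathbb{P}^d_n .$$

Vianello [10] proved that $\lambda(\mathcal A)\le\sqrt M$ always holds. An optimal admissible mesh, with bounded norming constant and $\mathcal O(n^d)$ points, thus compresses to a weakly admissible one, with constant $\mathcal O(n^{d/2})$. Since compressions are far from unique, one may hope that a careful choice avoids this deterioration. We therefore consider

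$$\Gamma_n(M,s)=\sup_{\mathrm{card}(X)=M}\ \min_{\mathcal A}\ \lambda(\mathcal A),$$

where $\mathcal A$ ranges over the compressions of $X$ with $s$ spare points. We prove that

$$c_d\sqrt{\frac{M}{s+1}}\ \le\ \Gamma_n(M,s)\ \le\ C_d\,\frac{\sqrt M}{(1+s/n^{d-1})^{d/2}},\qquad M\ge 2N,\quad s+1\le c_dn^d. \tag{2}$$

Throughout, $c_d$ and $C_d$ are positive constants depending only on $d$. In this range, then, no choice of $N$ points improves the order $\sqrt M$ in the worst case. For $M=\mathcal O(N)$, however, any fixed percentage of spare points makes the loss bounded. We also find the exact number of spare points at which the dependence on $M$ disappears.

We use two known results. The first is the discrete Tchakaloff theorem; cf. [8, Thm. 1].

**Theorem 1** *Given positive weights on a finite set $X\subset\mathbb{R}^d$ and a degree $k$, there are nonnegative weights on $X$, at most $N_k$ of them nonzero, with the same moments up to degree $k$.*

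The second is due to Forster [5, Thm. 4.1].

**Theorem 2** *Let $u_1,\dots,u_m\in\mathbb{R}^J$, $m\ge J$, and suppose that any $J$ of them are linearly independent. Then there is an invertible matrix $T$ such that*
$$\sum_{i=1}^m\frac{(Tu_i)(Tu_i)^t}{|Tu_i|^2}=\frac mJ\,I .$$

## 2 Compression with spare points

Let $y_1,\dots,y_m$, $m\ge N_h$, be in *general position* for $\mathbb{P}^d_h$, meaning that any $N_h$ of them are unisolvent. Any list of points acquires this property after an arbitrarily small perturbation. Theorem 2 provides a basis $v=(v_1,\dots,v_{N_h})$ of $\mathbb{P}^d_h$ such that, with

$$D=|v|^2,\qquad \kappa(x,y)=\frac{\langle v(x),v(y)\rangle^2}{D(x)D(y)},$$

we have

$$0\le\kappa\le1,\qquad \kappa(x,x)=1,\qquad \sum_{i=1}^m\kappa(x,y_i)=\frac m{N_h}. \tag{3}$$

The polynomial $D\in\mathbb{P}^d_{2h}$ has no real zeros, since the constants lie in $\mathbb{P}^d_h$.

**Proposition 1** *For $0\le h\le n$, the set $X$ has a compression $\mathcal A$ with*
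$$\mathrm{card}(\mathcal A)\le N_{2n+2h},\qquad \lambda(\mathcal A)\le\sqrt{M/N_h}.$$

**Proof.** Suppose first that $X$ is in general position for $\mathbb{P}^d_h$, and construct $D$ and $\kappa$ from its points. Apply Theorem 1 in degree $2n+2h$ to the weights $1/D$, and multiply the resulting weights by $D$. This gives $w\ge0$, with a support $\mathcal A$ of at most $N_{2n+2h}$ points, such that (1) holds for all $q\in D^{-1}\mathbb{P}^d_{2n+2h}$.

This space contains $\mathbb{P}^d_{2n}$, so $w$ is a rule. It also contains $\kappa(x,\cdot)$ and $\kappa(x,\cdot)p^2$ for $p\in\mathbb{P}^d_n$. Hence, for $x\in X$,

$$p^2(x)\le\sum_{y\in X}\kappa(x,y)p^2(y)=\sum_{y\in\mathcal A}w_y\kappa(x,y)p^2(y)\le\|p\|^2_{\ell^\infty(\mathcal A)}\sum_{y\in X}\kappa(x,y)=\frac M{N_h}\|p\|^2_{\ell^\infty(\mathcal A)} .$$

For arbitrary $X$, take perturbations in general position that tend to $X$. Along a subsequence the index set of $\mathcal A$ is constant and the weights, which lie in $[0,M]$, converge. Both (1) and the last inequality pass to the limit. $\square$

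The case $h=0$ is the estimate of [10]. It is not necessary to start afresh to obtain the improvement: a compression that has already been computed can be repaired.

**Proposition 2** *Let $\mathcal A$ be the support of any rule $w$ on $X$, and let $1\le h\le n$. There is $S\subset X$ with*
$$\mathrm{card}(S)\le2(N_{n+2h}-N_n),\qquad \lambda(\mathcal A\cup S)\le4\sqrt{M/N_h}.$$

**Proof.** Form a list of points with index set $I_1\cup I_2$. The indices in $I_1$ enumerate $X$, and those in $I_2$ enumerate each $a\in\mathcal A$ exactly $\lceil w_a\rceil$ times. The list has length $m\le3M$. Perturb it to points $y_i$ in general position for $\mathbb{P}^d_h$, and construct $D$ and $\kappa$. Write $\|f\|_I^2=\sum_{i\in I}f^2(y_i)$. By (1), and since $X$ is determining,

$$\|p\|_{I_1}\le\beta\|p\|_{I_2},\qquad p\in\mathbb{P}^d_n, \tag{4}$$

where $\beta\to1$ as the perturbation tends to zero.

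Let $\Pi$ be the least-squares projection onto $\mathbb{P}^d_n$ for $\|\cdot\|_{I_2}$. The space $U=D^{-1}\mathbb{P}^d_{n+2h}$ contains $\mathbb{P}^d_n$, so $G=U\cap\ker\Pi$ has dimension $N_{n+2h}-N_n$. Let $k$ be the dimension of its restriction to the points indexed by $I_1$. We claim that some $S\subset I_1$ with $\mathrm{card}(S)\le2k$ satisfies

$$\max_{l\in I_1}|g(y_l)|\le\|g\|_S,\qquad g\in G. \tag{5}$$

This is clear if $k=0$ or $M\le2k$. Otherwise we use the maximal volume argument (cf. [4]). Let $g_i\in\mathbb{R}^k$ be the vector of values at $y_i$ of a basis of the restricted space. Choose $S$ of cardinality $2k$ to maximize the determinant of $W_S=\sum_{i\in S}g_ig_i^t$. For $l\in I_1\setminus S$ put $t=g_l^tW_S^{-1}g_l$. The Cauchy–Binet formula gives

$$(k+1)(1+t)\det W_S=\sum_{i\in S\cup\{l\}}\det W_{(S\cup\{l\})\setminus\{i\}}\le(2k+1)\det W_S .$$

Thus $t<1$, and (5) follows.

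Now fix $p\in\mathbb{P}^d_n$ and $l\in I_1$, and set $f=\kappa(y_l,\cdot)\,p\in U$. Applying (5) to $f-\Pi f$, and then (4), we get

$$|p(y_l)|=|f(y_l)|\le\|f\|_S+2\|\Pi f\|_{I_1}\le\|f\|_S+2\beta\|f\|_{I_2}\le\sqrt{1+4\beta^2}\,\|f\|_{S\cup I_2}.$$

By (3), the last norm is at most $\sqrt{3M/N_h}\,\max_{i\in S\cup I_2}|p(y_i)|$. Let the perturbation tend to zero along a sequence on which $S$ is constant. The resulting factor is $\sqrt{15M/N_h}$. $\square$

For $0\le s\le N$, take $h=\lfloor s/(4^dn^{d-1})\rfloor$, which does not exceed $n$. Then $2(N_{n+2h}-N_n)\le s$ and $N_h\ge(h+1)^d/d!$. Using Proposition 2, or the estimate of [10] when $h=0$, we see that every compression without spare points can be enlarged by at most $s$ points so that

$$\lambda(\mathcal A)\le C_d\,\frac{\sqrt M}{(1+s/n^{d-1})^{d/2}} . \tag{6}$$

This proves the upper bound in (2). The choice $s=\lfloor\varepsilon N\rfloor$ gives

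**Corollary 1** *Let $X_n$ be an admissible mesh of a compact set $K\subset\mathbb{R}^d$, with constant $C$ and $\mathrm{card}(X_n)\le Bn^d$, and let $0<\varepsilon\le1$. Any Tchakaloff compression of $X_n$ is contained in an admissible mesh $\mathcal A_n\subset X_n$ with at most $(1+\varepsilon)N$ points and constant at most $C_d\,C\sqrt B\,\varepsilon^{-d/2}$.*

The general constructions known to us give the order $n^{d/2}$ here. Near-optimal designs [2] do so on $N$ points, by compressing a different measure. The sets of Krieg, Pozharska, Ullrich and Ullrich [7] do so on $2N_n$ points, with no moment conditions.

Combining Tchakaloff's theorem with reproducing kernels to obtain norming sets goes back to work of Bos and Vianello [3] and Prymak [9]. Those arguments need estimates for the Christoffel function of the domain. The denominator $D$ takes the place of such estimates above, and costs few points because $\mathbb{P}^d_n$ has small codimension in $D^{-1}\mathbb{P}^d_{n+2h}$.

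## 3 Lower bounds

We first reduce the construction of examples to sets with integer masses.

**Lemma 1** *Let $Y$ be a finite set with positive integer masses $\sigma_y$. Let $H\subset Y$ be such that all nonnegative weights on $Y$ with the same moments as $\sigma$ up to degree $2n$ are positive on $H$. Form $X$ by replacing each $y$ with a cluster of $\sigma_y$ distinct points, including $y$. If the clusters are small enough, every compression of $X$ meets the cluster of each $y\in H$.*

**Proof.** Otherwise there are rules, for clusters shrinking to points, that vanish on the cluster of a fixed $y\in H$. Sum their weights over each cluster. A subsequence converges to nonnegative weights on $Y$ that have the moments of $\sigma$ and vanish at $y$, a contradiction. $\square$

**Proposition 3** *Let $M\ge2N$ and $s+1\le c_dn^d$. There is a $\mathbb{P}^d_{2n}$-determining set $X$ of $M$ points such that every compression with $s$ spare points satisfies*
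$$\lambda(\mathcal A)\ge c_d\sqrt{M/(s+1)} .$$

**Proof.** We construct a set in which only certain special points can be discarded, and each of them is needed to control a polynomial of degree $n$.

*Step 1: a product grid.* Let $e$ be the least odd positive integer with $N_e>s$. Then $e^d\le C_d(s+1)$, so we may assume $n\ge36de$. Put

$$a=8e,\qquad b=2d+1,\qquad m=n-\tfrac12(7d+2)a+\tfrac12(e-1).$$

The number $m$ is a nonnegative integer. Let $R\ge2$ be an integer, to be chosen in Step 5. Define

$$t_j=\cos\frac{j\pi}{ba}\quad(0\le j\le ba),\qquad A=\Big\{\cos\frac{i\pi}a:\ 0\le i\le a\Big\}.$$

Choose distinct $z_1,\dots,z_m\in(1,2)$, and set

$$g(t)=\prod_{j=0}^{ba}(t-t_j)\prod_{l=1}^m(t-z_l).$$

For small $\delta>0$, let $B\subset\mathbb{R}$ consist of the pairs $\{z_l,\ z_l+\delta^{3/2}\}$ and the triples

$$t_j+\frac{\delta\tau}{g'(t_j)},\qquad \tau\in\{0,1,\tau_j\},$$

where $\tau_j=R$ if $b$ divides $j$, and $\tau_j=2$ otherwise. Put $Y_0=B\times A^{d-1}$. We speak of *pair points* and *triple points* of $Y_0$ according to the first coordinate.

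The triple points with $b\mid j$ and $\tau=\tau_j$ are called *special*. They are indexed by $i\in\{0,\dots,a\}^d$, where $j=bi_1$. As $\delta\to0$, the special point $y_i$ tends to $(\cos(i_1\pi/a),\dots,\cos(i_d\pi/a))$.

*Step 2: the null vectors.* Call $u:Y_0\to\mathbb{R}$ *null* if $\sum_yu(y)f(y)=0$ for all $f\in\mathbb{P}^d_{2n}$. Let $\omega_l$ be the monic nodal polynomial of the $l$-th factor of $Y_0$, and $n_l$ its degree. The choice of $m$ gives

$$\sum_{l=1}^d(n_l-1)=(7d+2)a+2+2m=2n+e+1 .$$

The tensor divided difference $f\mapsto\sum_yf(y)/\prod_l\omega_l'(y_l)$ annihilates all polynomials of smaller total degree. Hence, for any constant $\gamma\ne0$, the vectors

$$u(y)=\eta(y)\,q(y),\qquad \eta(y)=\frac{\gamma}{\prod_l\omega_l'(y_l)},\qquad q\in\mathbb{P}^d_e, \tag{7}$$

are null. Since $e\le a$, they form a space of dimension $N_e$.

There are no other null vectors. Indeed, the Newton basis shows that the codimension of $\mathbb{P}^d_{2n}|_{Y_0}$ is the number of multi-indices with $0\le\alpha_l<n_l$ and $|\alpha|>2n$. The reflection $\alpha_l\mapsto n_l-1-\alpha_l$ shows that this number is $N_e$.

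At the point of the $j$-th triple with parameter $\tau$, as $\delta\to0$,

$$\omega_1'\sim\delta^2\,\pi_j(\tau)\prod_{j'\ne j}(t_j-t_{j'}),\qquad \pi_j(\tau)=\prod_{\tau'\in\{0,1,\tau_j\}\setminus\{\tau\}}(\tau-\tau').$$

On the pairs, $|\omega_1'|$ has exact order $\delta^{3/2}$. The barycentric weights of Chebyshev–Lobatto points are proportional to $(-1)^j$, halved at the two ends. Also, $|\pi_j(\tau)|\ge1$, and $\pi_j(\tau_j)=R(R-1)$ when $b\mid j$. Since $b$ is odd, we can choose $\gamma$, proportional to $\delta^2$, so that for small $\delta$

$$\begin{aligned}
&\eta=o(1)&&\text{at pair points},\\
&|\eta|\le1+o(1)&&\text{at triple points},\\
&(-1)^{|i|}\eta(y_i)\ge2^{-d}R^{-2}&&\text{at special points}.
\end{aligned} \tag{8}$$

*Step 3: a bound for null vectors.* Suppose that $u=\eta q$ satisfies $u\ge-1$ at the special points. Let $\mu=\max_{[-1,1]^d}|q|$, attained at $(\cos\theta_1,\dots,\cos\theta_d)$ with $\theta\in[0,\pi]^d$. There are indices $i$ of both parities with $\max_l|\theta_l-i_l\pi/a|\le\pi/a$.

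By Bernstein's inequality in the angular variables, the value of $q$ at the corresponding grid points differs from its value at the maximum point by at most $\mu e\pi/a=\mu\pi/8$. Thus, for $\delta$ small, uniformly in $q$, some special point satisfies $(-1)^{|i|}q(y_i)\le-\mu/2$. By (8), this forces $\mu\le2^{d+1}R^2$. Consequently, for small $\delta$,

$$|u|<2^{d+2}R^2\ \text{ at triple points},\qquad |u|<1\ \text{ at pair points}. \tag{9}$$

*Step 4: peaking polynomials.* Let $L_0,\dots,L_a$ be the Lagrange polynomials of $A$. Their discrete Chebyshev expansions show that $|L_i|\le2$ on $[-1,1]$. For each special point define

$$p_i(x)=\delta^{-1}g(x_1)\prod_{l=1}^dL_{i_l}(x_l).$$

Its degree is

$$ba+1+m+da=n-4de+\tfrac12(e+1)\le n-3e. \tag{10}$$

The factor $\delta^{-1}g(x_1)$ tends to $\tau$ at triple points and to $0$ at pair points. Hence $p_i$ tends to $R$ at $y_i$ and to $0$ at the other special points, while $|p_i|\le2^{d+1}+o(1)$ on the rest of $Y_0$. Fix $\delta$ so small that (9) holds and, for all $i$,

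$$p_i(y_i)>R/2,\qquad |p_i|<2^{d+2}\ \text{ on }Y_0\setminus\{y_i\}. \tag{11}$$

*Step 5: completion and counting.* Add points to $Y_0$ one at a time, each increasing the dimension of the restriction of $\mathbb{P}^d_{2n}$, until the set is determining. They can be taken so close to a nonspecial point that (11) persists. The resulting set $Y$ has $N+N_e$ points. Its null vectors are those of $Y_0$, extended by zero.

Give mass $2^{d+2}R^2$ to the nonspecial triple points and mass $1$ to all other points. The total mass is at most $N+C_de^dR^2$. With this value of $C_d$, choose

$$R=\Big\lfloor\sqrt{M/(2C_de^d)}\Big\rfloor .$$

If this number is less than $2$, the proposition is trivial, because $\lambda\ge1$ for every set. Otherwise, increase the mass of one nonspecial triple point to make the total exactly $M$, and call the masses $\sigma$.

If $w\ge0$ has the moments of $\sigma$, then $w-\sigma$ is null and is at least $-1$ at the special points. By (9), $w$ is positive at every nonspecial point of $Y$. Apply Lemma 1, with clusters so small that (11) holds on the resulting set $X$.

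Every compression of $X$ meets all the nonspecial clusters. If it has at most $N+s<N+N_e$ points, it must omit some special point $y_i$. Testing with $p_i$ gives $\lambda(\mathcal A)\ge R/2^{d+3}$, and the assertion follows from $e^d\le C_d(s+1)$. $\square$

This completes the proof of (2), and we obtain

**Corollary 2** *Let $M\ge2N$ and $s+1\le c_dn^d$. Then $\Gamma_n(M,s)$ has exact order $\sqrt{M/(s+1)}$ in each of the following cases: $d=1$; $s\le s_0$; $s\ge\varepsilon n^d$. The constants depend only on $d$ and, respectively, on $s_0$ or $\varepsilon$.*

Any linear operator that reproduces $\mathbb{P}^d_n$ from samples on $\mathcal A$ has uniform norm at least $\lambda(\mathcal A)$ on $X$. Taking $K=X$ and $s=0$, we conclude that the bound of [10] for the compressed least-squares operator also has the right worst-case order, whichever compression is used.

In Proposition 3 the set depends on the degree. A single compact set can exhibit the same obstruction.

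**Corollary 3** *Let $d\ge2$, $s_n=o(n^d)$ and $\gamma_n=o\big(\sqrt{n^d/(s_n+1)}\big)$. There is a $\mathbb{P}^d$-determining compact set $K\subset\mathbb{R}^d$ with the following property. For infinitely many $n$, $K$ has a norming set for $\mathbb{P}^d_n$, with constant $2$ and $2N_{2n}$ points, all of whose compressions with $s_n$ spare points have loss greater than $\gamma_n$.*

**Proof.** Let $E$ be a nonempty finite set and $\rho>0$. We claim that, for all large $n$, there is a determining set $X\supset E$ of $2N$ points, within distance $\rho$ of $E$, for which all these losses exceed $\gamma_n$.

Choose a point near $E$ that shares no coordinate with any point of $E$. Take it as the origin and rescale. We can arrange that $[-3,3]^d$ lies within the original distance $\rho$ of $E$, that all coordinates of points of $E$ exceed $3$ in modulus, and that

$$\psi(x)=\prod_{y\in E}(1-x_1/y_1)$$

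takes values in $[1/2,2]$ on that cube. Repeat the proof of Proposition 3 with $M=2N$ and three changes.

1. Require also that $e\ge\mathrm{card}(E)$.
2. Add the points of $E$ first in Step 5. Each of them increases the dimension, since multiples of $\omega_2(x_2)$ of degree at most $a+1+\mathrm{card}(E)\le2n$ vanish on $Y_0$ and interpolate arbitrary data on $E$.
3. Replace $p_i$ by $\psi p_i$, which vanishes on $E$ and has degree at most $n$ by (10).

The losses are then at least $c\sqrt{n^d/(s_n+1)}$, where $c>0$ depends only on $d$ and $\mathrm{card}(E)$. This proves the claim.

Iterating gives sets $X^{(1)}\subset X^{(2)}\subset\cdots$, of increasing degrees $n_\nu$, with $X^{(\nu+1)}$ within $\rho_\nu$ of $X^{(\nu)}$. At each stage choose $\rho_\nu\le\rho_{\nu-1}/2$ so small that $X^{(\nu)}$ is norming in degree $n_\nu$, with constant $2$, for its closed $2\rho_\nu$-neighbourhood. Let $K$ be the closure of the union. $\square$

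The dependence on $M$ cannot last for all $s$, since one can add $N_n$ Fekete points of $X$ to any compression. In the worst case, exactly two of these points can be saved.

**Proposition 4** *For all $n,d\ge1$ and $s\ge0$, the quantity $\sup_M\Gamma_n(M,s)$ is finite if and only if $s\ge N_n-2$. In that case it is at most $3N_n^2$.*

**Proof.** Write $r=N_n$. Let $a_1,\dots,a_r$ be Fekete points of $X$ for $\mathbb{P}^d_n$. Their Lagrange polynomials satisfy $|\ell_j|\le1$ on $X$ and $\sum_j\ell_j=1$. We may thus suppose that the mean of $\ell_1$ over $X$ is at most $1/2$.

The rules on $X$ form a polytope that contains the vector of ones, and each vertex has at most $N$ nonzero weights. Some vertex therefore has $a_1$ in its support $\mathcal A_0$. By (1), there is $x\in\mathcal A_0$ with $\ell_1(x)\le1/2$. Hence $\ell_j(x)\ge1/(2r)$ for some $j\ne1$.

The set $\mathcal A=\mathcal A_0\cup\{a_i:i\ne j\}$ has at most $N+r-2$ points. If $p\in\mathbb{P}^d_n$ and $|p|\le1$ on $\mathcal A$, the Lagrange formula at $x$ gives $|p(a_j)|\le2r^2$. It follows that $\|p\|_{\ell^\infty(X)}\le3r^2$.

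Conversely, let $s\le r-3$ and $\varphi(x)=\prod_{i=1}^{2n}(x_1-i)$. The polynomials of $\mathbb{P}^d_{2n}$ that vanish on $\{\varphi=0\}$ are the constant multiples of $\varphi$. So this zero set contains a set $H$ of $N-1$ points with independent evaluation functionals on $\mathbb{P}^d_{2n}$. Fix a $\mathbb{P}^d_n$-unisolvent set $Z\subset\{x_1>0\}$, take $\rho$ so large that $x_1>2n$ on $\rho Z$, and put $Y=H\cup\rho Z$.

A null vector $u$ on $Y$ satisfies $\sum_{y\in\rho Z}\varphi(y)u(y)=0$, with all $\varphi(y)>0$. Its values on $H$ are linear functions of its values on $\rho Z$. Hence the null vectors with $u\ge-1$ on $\rho Z$ form a bounded set. Give mass $1$ to the points of $\rho Z$ and sufficiently large integer masses to those of $H$. Lemma 1 then applies, and we take the clusters of radius at most $1$.

A compression of the resulting set $X$ with $s$ spare points contains at most $s+1\le r-2$ points of $\rho Z$. There is therefore $p\in\mathbb{P}^d_n$ that vanishes at these points and at the origin, with $\|p\|_{\ell^\infty(\rho Z)}=1$. The coefficients of $p(\rho\,\cdot)$ are bounded independently of $\rho$, so $p=\mathcal O(1/\rho)$ on the clusters of $H$. The loss thus tends to infinity with $\rho$, uniformly over the compressions. $\square$

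Two questions remain open. For $d\ge2$ and $1\ll s\ll n^d$, the two sides of (2) do not match. Moreover, our examples are strongly clustered and give no lower bound on a fixed regular domain. On the square and the disk, the experiments in [1] show full and compressed least-squares operators of similar norm.

On the computational side, for points in general position Proposition 1 only requires the compression methods of [8], applied in degree $2n+2h$ to the weights $1/D$. The matrix in Theorem 2, which determines $D$, can be approximated by the algorithms in [6].
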